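\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\St}{\mathbb{S}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\phi}{\varphi}
\let\epsilon\varepsilon

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Factoring over sample paths characterises\\ the saddlepoint approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
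Goodman showed that for a recursively compounded process, such as a branching process, the saddlepoint approximation for a whole path is the product of the saddlepoint approximations for its steps. This paper shows that the identity determines the approximation. Consider any rule $\tilde f$ that computes an approximate density or mass function, differentiably, from derivatives of bounded order of the cumulant generating function at a bounded number of real points, which may depend on the distribution. Suppose the rule respects shifts and invertible integer changes of coordinates. We prove that it factors over sample paths if and only if, in every dimension $d$,
\[
\log\tilde f_X(x)=\alpha d+\beta\bigl(K_X(\hat s)-\hat sx\bigr)-\frac{\lambda_0}{2}\log\det\bigl(2\pi K_X''(\hat s)\bigr)+\sum_{k\geq1}\lambda_kc_k(X,x),
\]
where $\hat s$ is the saddlepoint, the $c_k$ are the higher-order terms of the logarithmic saddlepoint expansion, and the coefficients are constants, finitely many of them non-zero. In particular, if the rule uses at most three derivatives and is asymptotically correct for one sequence of Poisson probabilities, it is the saddlepoint approximation.

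The proof has two parts. The first derives the saddlepoint equation and exponential tilting from the behaviour of the rule on many independent copies. The second uses auxiliary variables that can be read either as parents or as offspring to show that the rule is invariant under non-linear shears.
\end{abstract}

\section{Introduction}

Let $X$ be a $d$-dimensional random vector whose moment generating function (MGF) and cumulant generating function (CGF),
\begin{equation}
M_X(s)=\E(e^{sX}),\qquad K_X(s)=\log M_X(s),
\end{equation}
can be computed, but whose density or mass function $f_X$ cannot. Here $X$ is a column vector and $s$ is a row vector. The \emph{saddlepoint approximation} to $f_X(x)$ is
\begin{equation}\label{SPA}
\hat f_X(x)=\frac{\exp\bigl(K_X(\hat s)-\hat sx\bigr)}{\sqrt{\det\bigl(2\pi K_X''(\hat s)\bigr)}},\qquad\text{where}\quad K_X'(\hat s)=x.
\end{equation}

The usual justification for this formula, which goes back to Daniels \cite{Daniels1954}, is asymptotic. If $S_n$ is a sum of $n$ independent copies of $X$, then under regularity conditions
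\begin{equation}\label{Expansion}
\log f_{S_n}(nx)\sim\log\hat f_{S_n}(nx)+\sum_{k\geq1}\frac{c_k(X,x)}{n^k}\qquad\text{as }n\to\infty;
\end{equation}
see \cite{Butler2007,McCullagh1987}. For instance, when $d=1$ we have $c_1=\frac18\rho_4-\frac5{24}\rho_3^2$, where $\rho_j=K_X^{(j)}(\hat s)/K_X''(\hat s)^{j/2}$.

Goodman \cite{Goodman2024} found a property of \eqref{SPA} that involves no limit. For a class of processes that he called \emph{recursively compounded},
\begin{equation}\label{GoodmanIdentity}
\hat f_{X_1,\dotsc,X_N}(x_1,\dotsc,x_N)=\prod_{n=1}^N\hat f_{X_n\,\vert\,X_1=x_1,\dotsc,X_{n-1}=x_{n-1}}(x_n).
\end{equation}
Thus the approximate likelihood obeys the same chain rule as the true one, and it does not matter whether the data are processed together or in sequence. Other approximations need not behave this way.

\begin{example}[Two generations of a branching process]\label{ex:Normal}
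Let $X_1$ be a count with mean $m_1$ and variance $v_1$. Let $X_2$ be the total number of offspring of $X_1$ individuals, whose offspring numbers are i.i.d.\ with mean $m$ and variance $v$. Write $\mathcal N(x;m,v)$ for a normal density. The bivariate normal approximation to $\P(X_1=x_1,X_2=x_2)$ is
\[
\mathcal N(x_1;m_1,v_1)\,\mathcal N(x_2;mx_1,vm_1).
\]
Applying the normal approximation one step at a time gives instead
\[
\mathcal N(x_1;m_1,v_1)\,\mathcal N(x_2;mx_1,vx_1).
\]
These are different functions of $x_2$ unless $x_1=m_1$. One might try to remove the discrepancy by using more cumulants, a different base distribution, or a different point at which to expand the CGF.

The main result of this paper finds every approximation of this general kind that has no discrepancy. Each of them must be evaluated at the saddlepoint, and its logarithm must be a linear combination of the dimension and the terms appearing in \eqref{SPA}--\eqref{Expansion}. The saddlepoint equation, the determinant and the form of every higher-order correction are therefore consequences of the chain rule.
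\end{example}

\section{Main result}

\subsection{Approximation schemes}

Fix a state space $\St$, either $\Z$ or $\R$. The results hold for both choices, so they apply also to methods designed only for count data. Unless stated otherwise, random vectors take values in $\St^d$ for some $d\geq1$ and have MGFs that are finite on all of $\R^d$.

A pair $(X,x)$ with $x\in\St^d$ is \emph{admissible} if $x$ lies in the interior of the convex hull of the support of $X$. Equivalently, the function
\begin{equation}\label{phiDef}
\phi_{X,x}(s)=K_X(s)-sx
\end{equation}
has a critical point with positive definite Hessian. This critical point is then unique, and we denote it by $\hat s$.

\begin{definition}
A \emph{scheme} assigns a number $\tilde f_X(x)>0$, depending only on $x$ and the law of $X$, to every admissible pair in every dimension. It is \emph{invariant} if
\begin{equation}\label{Invariance}
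\tilde f_{AX+b}(Ax+b)=\tilde f_X(x)
\end{equation}
for every $b\in\St^d$ and every integer matrix $A$ with determinant $\pm1$.
\end{definition}

For example, an invariant scheme is unaffected if we reorder the coordinates or record cumulative counts in place of increments.

By a \emph{compounding process} we mean a process $Z$ with values in $\St^d$ and $Z(0)=0$ of one of three kinds: a random walk indexed by $\Z_+$, a L\'evy process indexed by $[0,\infty)$, or a deterministic linear function indexed by $\St$. In each case $K_{Z(t)}=tK_{Z(1)}$. Whenever we write $Z(t)$, for a fixed or random $t$, it is understood that $t$ lies in the index set. The next definition uses the processes of \cite{Goodman2024}, with the initial state absorbed into the $\xi_n$.

\begin{definition}
A process $(X_1,\dotsc,X_N)$ with $X_n\in\St^{d_n}$ is \emph{recursively compounded} if $X_n=Q_n(X_1,\dotsc,X_{n-1})$, where
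\[
Q_n(x_1,\dotsc,x_{n-1})=\xi_n+\sum_{m=1}^{n-1}\sum_{i=1}^{d_m}Z_{n,m,i}(x_{m,i})
\]
for independent random vectors $\xi_n$ and compounding processes $Z_{n,m,i}$. A scheme \emph{factors over sample paths} if, for all such processes,
\begin{equation}\label{Factors}
\tilde f_{X_1,\dotsc,X_N}(x_1,\dotsc,x_N)=\prod_{n=1}^N\tilde f_{Q_n(x_1,\dotsc,x_{n-1})}(x_n)
\end{equation}
whenever the pairs involved are admissible.
\end{definition}

The true mass function satisfies \eqref{Invariance} and \eqref{Factors}. What distinguishes an explicit approximation is that it consults the CGF only finitely often. We formulate this through the response of the scheme to a perturbation, which avoids any assumption about how the points of evaluation are chosen.

A \emph{point functional} is a map on smooth functions $h\colon\R^d\to\R$ of the form
\begin{equation}\label{PointFunctional}
u(h)=\sum_{j=1}^L\sum_{|\nu|\leq r}a_{j,\nu}\,\partial^\nu h(p_j),\qquad p_j\in\R^d,\quad a_{j,\nu}\in\R,
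\end{equation}
where $\nu$ is a multi-index. A \emph{smooth family} is a family of admissible pairs $(X_\theta,x)$, with $x$ fixed and $\theta$ in an interval, such that $K_{X_\theta}(s)$ is a smooth function of $(\theta,s)$. Derivatives at endpoints of the interval are one-sided.

\begin{definition}\label{d:Type}
A scheme has \emph{finite type} if for each admissible pair there is a point functional $u_{X,x}$ such that, along every smooth family, $\log\tilde f_{X_\theta}(x)$ is differentiable and
\begin{equation}\label{Variation}
\frac{d}{d\theta}\log\tilde f_{X_\theta}(x)=u_{X_\theta,x}\bigl(\partial_\theta K_{X_\theta}\bigr).
\end{equation}
It has \emph{type $(L,r)$} if the same $L$ and $r$ can be used in \eqref{PointFunctional} for all pairs in all dimensions.
\end{definition}

The points $p_j$ and coefficients $a_{j,\nu}$ may depend on $(X,x)$ in any way. Example~\ref{ex:Type} describes the schemes that this definition is meant to cover.

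\subsection{Main result: the schemes that factor}

We first define the terms in \eqref{Expansion} in a way that needs no regularity conditions. Let $\phi$ be smooth near a critical point $\hat s$ with positive definite Hessian. Let $\phi_j$ be the homogeneous part of degree $j$ in the Taylor series of $s\mapsto\phi(\hat s+s)$, and let $W$ be a centred normal row vector with covariance matrix $\phi''(\hat s)^{-1}$. Define $c_0(\phi),c_1(\phi),\dotsc$ by
\begin{equation}\label{ckDef}
c_0(\phi)=-\tfrac12\log\det\bigl(2\pi\phi''(\hat s)\bigr),\qquad
\sum_{k\geq1}c_k(\phi)\epsilon^{2k}=\log\E\exp\Bigl(\sum_{j\geq3}\epsilon^{j-2}\phi_j(\mathrm iW)\Bigr).
\end{equation}
The second equation is an identity of formal power series in $\epsilon$, in which odd powers vanish by symmetry. Set $c_k(X,x)=c_k(\phi_{X,x})$. For $k\geq1$ these are the coefficients in \eqref{Expansion}, and $\log\hat f_X(x)=K_X(\hat s)-\hat sx+c_0(X,x)$.

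\begin{theorem}\label{T:Main}
Let $L\geq1$ and $r\geq2$. A scheme is invariant, has type $(L,r)$, and factors over sample paths if and only if there are real constants $\alpha,\beta,\lambda_0,\lambda_1,\dotsc$, with $\lambda_k=0$ whenever $2k+2>r$, such that
\begin{equation}\label{MainFormula}
\log\tilde f_X(x)=\alpha d+\beta\bigl(K_X(\hat s)-\hat sx\bigr)+\sum_{k\geq0}\lambda_kc_k(X,x)
\end{equation}
for every admissible pair in every dimension $d$.
\end{theorem}

Although \eqref{Factors} concerns joint laws of a very special form, it determines the scheme for all laws, up to finitely many constants. One example is enough to fix the first three.

\begin{corollary}\label{C:Unique}
Let $\tilde f$ be an invariant scheme of type $(L,r)$ that factors over sample paths.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\tilde f_{Y_n}(n)/\P(Y_n=n)\to1$, where $Y_n$ is Poisson with mean $2n$. Then
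\[
\tilde f_X(x)=\hat f_X(x)\exp\Bigl(\sum_{1\leq k\leq r/2-1}\lambda_kc_k(X,x)\Bigr).
\]
In particular $\tilde f=\hat f$ if $r\leq3$. For every $r$, the scheme has relative error $O(1/n)$ whenever the expansion \eqref{Expansion} is valid.
\item Suppose that the scheme uses only the cumulants of $X$, in the sense that all the points $p_j$ can be taken to be $0$. Then $\tilde f_X(x)=e^{\alpha d}$.
\end{enumerate}
\end{corollary}

Part (b) shows that the discrepancy in Example~\ref{ex:Normal} cannot be removed by using any fixed number of moments.

The bounds on $L$ and $r$ can be dropped if \eqref{Factors} is strengthened. Write $X\oplus Y$ for the vector $(X,Y)$ with $X$ and $Y$ independent. The \emph{product rule} is the special case
\begin{equation}\label{ProductRule}
\tilde f_{X\oplus Y}(x,y)=\tilde f_X(x)\tilde f_Y(y)
\end{equation}
of \eqref{Factors}. The \emph{substitution rule} says that an observed coordinate may be replaced by its observed value:
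\begin{equation}\label{Substitution}
\tilde f_{X+Z(X_i)}(x)=\tilde f_{X+Z(x_i)}(x).
\end{equation}
Here $X$ is any random vector, $X_i$ and $x_i$ are the $i$th coordinates of $X$ and $x$, and $Z$ is a compounding process, independent of $X$, whose $i$th coordinate is zero. We shall see from \eqref{ChangeOfVariables} that if either pair in \eqref{Substitution} is admissible then so is the other. Applying \eqref{Substitution} to the terms of $Q_N$ one at a time makes the last step of a recursively compounded process independent of the earlier ones. Hence the two rules imply \eqref{Factors}, by induction on $N$.

\begin{theorem}\label{T:Substitution}
A scheme is invariant, has finite type, and obeys the product and substitution rules if and only if it has the form \eqref{MainFormula} with finitely many non-zero $\lambda_k$.
\end{theorem}

\begin{remark}
The proof of Theorem~\ref{T:Main} uses \eqref{Factors} only with $N=2$. When $\St=\Z$, the processes that it uses are, after a shift, single generations of multitype branching processes with immigration. The proof also goes through if $L$ grows with the dimension as $o(d)$. We do not know whether \eqref{Factors} alone suffices when $L$ and $r$ are unrestricted. Neither theorem covers schemes that evaluate the MGF at non-real points.
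\end{remark}

\subsection{Examples}

\begin{example}\label{ex:Type}
For $p=(p_1,\dotsc,p_L)$, let $J_X(p)$ be the list of derivatives of $K_X$ of orders $0,\dotsc,r$ at these points. Suppose that in each dimension
\[
\log\tilde f_X(x)=H\bigl(x,p,J_X(p)\bigr),\qquad\text{where $p$ solves}\quad\Psi\bigl(x,p,J_X(p)\bigr)=0.
\]
Assume that $H$ and $\Psi$ are smooth, and that the chosen solution is non-degenerate and varies continuously along smooth families. By the implicit function theorem, the scheme has type $(L,r)$. No relation is assumed between the formulas used in different dimensions.

The normal approximation and the saddlepoint approximation both have type $(1,2)$. Edgeworth and saddlepoint expansions of any fixed order, written in exponential form, have type $(1,r)$ for some $r$. Expansions about the result of a fixed number of Newton steps towards $\hat s$ are also covered, as are smooth combinations of finitely many such approximations.
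\end{example}

\begin{example}
Pedeli, Davison and Fokianos \cite{PedDavFok2015} fit integer-valued autoregressions by maximising a product of one-step saddlepoint approximations. Davison, Hautphenne and Kraus \cite{DavHauKra2021} fit birth-and-death processes using both the stepwise and the multivariate version, and Goodman's identity \eqref{GoodmanIdentity} shows that these define the same estimator.

Theorem~\ref{T:Main} determines which modifications preserve this agreement. Dropping the determinant, as in the lower-order approximation of \cite{Goodman2022}, is one. Among refinements that use at most five derivatives and satisfy Corollary~\ref{C:Unique}(a), the only ones are $\hat f\exp(\lambda_1c_1)$. This singles out the exponential form of the second-order approximation \cite[Chapter~6]{McCullagh1987} over the asymptotically equivalent form $\hat f(1+c_1)$. The theorem also shows that each $c_k$ for a whole path is the sum of its values for the steps. For a scalar process, multivariate corrections of every order can therefore be computed from univariate cumulants. This is relevant when assessing the error of saddlepoint estimators, a problem studied by Oketch, Fewster and Goodman \cite{OkeFewGoo2025,OkeFewGoo2026}.
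\end{example}

\begin{example}
None of the three hypotheses in Theorem~\ref{T:Main} can simply be omitted. The normal approximation has all the properties except \eqref{Factors}. For a positive non-constant function $h$, the scheme $\hat f_X(x)\prod_ih(x_i)$ has all the properties except invariance. Finally,
\[
\tilde f_X(x)=\int_{\R^d}e^{sx-K_X(s)}\,ds
\]
is invariant, and it factors by \eqref{ChangeOfVariables} below. If $X$ is Poisson with mean $x\in\N$, its value is $e^xx^{-x}(x-1)!$. For these pairs, the right-hand side of \eqref{MainFormula} is a multiple of $\log x$ plus a polynomial in $1/x$. Since Stirling's series does not terminate, this scheme is not of the form \eqref{MainFormula}. For the same reason, no scheme covered by either theorem is exact for all Poisson distributions.
\end{example}

\begin{remark}
The closest earlier result is \eqref{GoodmanIdentity}, which is the sufficiency part of Theorem~\ref{T:Main} for $\hat f$ itself. Daniels \cite{Daniels1980} characterised the univariate distributions for which the renormalised approximation is exact at every sample size. We know of no earlier axiomatic characterisation of the approximation; the nearest analogue is Shannon's derivation of entropy from its behaviour under successive choices \cite{Shannon1948}.

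Several ideas in the proof are borrowed. The change of variables \eqref{ChangeOfVariables} is a single step of the one in \cite[Section~3.3]{Goodman2024}. The dimension count in Lemma~\ref{L:Identify} is an infinitesimal, finite-order form of the isochore Morse lemma of Colin de Verdi\`ere and Vey \cite{CdVVey1979}, and the use of shears to generate volume-preserving maps follows Anders\'en \cite{Andersen1990}. Adjoining variables to lower a degree, as in Proposition~\ref{P:Shear}, is familiar from the Hubbard--Stratonovich transformation \cite{Hubbard1959} and from the reduction of Bass, Connell and Wright \cite{BCW1982}.
\end{remark}

\section{Proofs}

Section~\ref{ss:Sufficiency} shows that the schemes \eqref{MainFormula} have the stated properties. Sections~\ref{ss:Saddle}--\ref{ss:ProofMain} prove the converse in Theorem~\ref{T:Main}, and Section~\ref{ss:ProofSub} adapts the argument to Theorem~\ref{T:Substitution}.

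\subsection{Conventions for point functionals and tilted laws}

Gradients such as $K_X'$ are column vectors, and $e_i$ is the $i$th unit row vector. For an invariant scheme we may take $x=0$. We call $X$ admissible if $(X,0)$ is, and write
\[
F(X)=\log\tilde f_X(0).
\]
Then $\hat s$ is the unique critical point of $K_X$. The tilted law $X^{(v)}$ has CGF $K_X(v+s)-K_X(v)$ and the same support as $X$. In particular, $X^{(\hat s)}$ is centred. A centred vector is admissible exactly when its covariance matrix is non-singular.

A point functional is uniquely a sum of non-zero \emph{components} located at distinct points. These points form its \emph{support}. The \emph{order} of a component or functional is the highest order of derivative that it involves. We write $\delta_p(h)=h(p)$.

\begin{lemma}\label{L:Unique}
\begin{enumerate}[label=(\alph*)]
\item A point functional that vanishes on $s\mapsto e^{sy}$ for every $y\in\Z_+^d$ is zero.
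\item For a scheme of finite type, there is a unique choice of $u_X=u_{X,0}$ in \eqref{Variation} with $u_X(1)=0$. For a scheme of type $(L,r)$, it has order at most $r$ and at most $L+1$ support points.
\item If the scheme is also invariant, then $u_{AX}(s\mapsto h(sA))=u_X(h)$ for the matrices $A$ in \eqref{Invariance}. If it obeys the product rule, then
\begin{equation}\label{Marginal}
u_{X\oplus Y}\bigl((s,w)\mapsto h(s)\bigr)=u_X(h),
\end{equation}
and similarly for functions of $w$ alone.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the coordinates $z_i=e^{s_i}$, these exponentials span the polynomials. Polynomials can match any prescribed derivatives up to a given order at finitely many points.

(b) Every function $\partial_\theta K_{X_\theta}$ vanishes at $0$, so we may subtract a multiple of $\delta_0$ to arrange that $u_X(1)=0$. Mix the law of $X$ with a point mass at $y\in\Z_+^d$, giving the latter weight $\theta\in[0,\frac12]$. This is a smooth family, and at $\theta=0$ we have $\partial_\theta K_{X_\theta}(s)=e^{sy}/M_X(s)-1$. Hence the scheme determines $u_X(e^{sy}/M_X)$ for every such $y$. By (a), it determines the point functional $h\mapsto u_X(h/M_X)$, and therefore $u_X$.

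(c) In each identity, the left-hand side is a point functional of $h$ that vanishes on constants and represents the derivative of $F$ at $X$. Apply the uniqueness in (b).
\end{proof}

\subsection{The terms of the saddlepoint expansion factor}\label{ss:Sufficiency}

\begin{lemma}\label{L:Laplace}
For every $k\geq0$, the quantity $c_k(\phi)$ is unchanged when $\phi$ is composed with a smooth change of variables whose Jacobian determinant is $\pm1$. Moreover $c_k(\phi(s)+\psi(w))=c_k(\phi)+c_k(\psi)$.
\end{lemma}

\begin{proof}
Replacing $\epsilon$ by $-\mathrm i\epsilon$ in \eqref{ckDef} gives
\[
\sum_{k\geq1}(-1)^kc_k(\phi)\epsilon^{2k}=\log\E\exp\Bigl(-\sum_{j\geq3}\epsilon^{j-2}\phi_j(W)\Bigr).
\]
So for any sufficiently small neighbourhood $U$ of $\hat s$, Laplace's method gives
\[
\log\int_Ue^{-n(\phi(s)-\phi(\hat s))}\,ds\sim\frac d2\log\frac{4\pi^2}{n}+\sum_{k\geq0}\frac{(-1)^kc_k(\phi)}{n^k}.
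\]
The integral is invariant under volume-preserving changes of variables, and it is multiplicative for sums of functions of separate variables. Both claims follow because the coefficients of an asymptotic expansion are unique.
\end{proof}

By \eqref{ckDef}, $c_k(\phi)$ is a smooth function of $\phi_2,\dotsc,\phi_{2k+2}$. For admissible $X$, define
\[
u_X^{(k)}(h)=\frac{d}{d\theta}\Big|_{\theta=0}c_k(K_X+\theta h),
\]
using the critical point of $K_X+\theta h$ near $\hat s$. The derivative of this critical point is $-h'(\hat s)^TK_X''(\hat s)^{-1}$. Thus $u_X^{(k)}$ is a point functional of order at most $2k+2$ located at $\hat s$, and it vanishes on constants. For $k\geq1$, the form $\phi_{2k+2}$ enters $c_k$ only through the term $(-1)^{k+1}\E\phi_{2k+2}(W)$. With $\phi=K_X$, it follows that
\begin{equation}\label{Triangular}
u_X^{(k)}\bigl(\phi_2(s-\hat s)^{j+1}\bigr)\quad\text{is zero for $j>k$ and non-zero for $j=k$.}
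\end{equation}
This holds also for $k=0$, where the non-zero value is $-d/2$.

\begin{proof}[Proof of sufficiency in Theorems \ref{T:Main} and \ref{T:Substitution}]
The right-hand side of \eqref{MainFormula} is a linear combination of the dimension, the critical value of $\phi_{X,x}$, and the $c_k(\phi_{X,x})$. All of these have the two properties in Lemma~\ref{L:Laplace}. This gives the product rule. It also gives invariance, since $\phi_{AX+b,Ax+b}(s)=\phi_{X,x}(sA)$.

In the setting of \eqref{Substitution}, let $g=K_{Z(1)}$ and $T(s)=s+g(s)e_i$. Since $g$ does not depend on $s_i$, the map $T$ is a diffeomorphism with Jacobian determinant $1$, and $g\circ T=g$. Conditioning on $X$ gives $K_{X+Z(X_i)}=K_X\circ T$, while $K_{X+Z(x_i)}=K_X+x_ig$. Therefore
\begin{equation}\label{ChangeOfVariables}
\phi_{X+Z(X_i),x}=\phi_{X+Z(x_i),x}\circ T.
\end{equation}
This proves the substitution rule, and hence \eqref{Factors}. Finally, \eqref{Variation} holds with
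\begin{equation}\label{uFormula}
u_X=\beta(\delta_{\hat s}-\delta_0)+\sum_k\lambda_ku_X^{(k)}.
\end{equation}
The term $\delta_0$ can be omitted in \eqref{Variation}, so the scheme has type $(1,r)$ if $\lambda_k=0$ for $2k+2>r$.
\end{proof}

\subsection{Deriving the saddlepoint equation}\label{ss:Saddle}

In this subsection and the next, the scheme is invariant, has type $(L,r)$, and factors over sample paths. We work with bounded random vectors until the last step of the proof. The first lemma is the derivative of \eqref{Factors} at an independent pair.

\begin{lemma}\label{L:FirstOrder}
Let $X$ and $Y$ be bounded and admissible. For every coordinate $i$ of $X$ and every smooth $g$ with $g(0)=0$,
\begin{equation}\label{FirstOrder}
u_{X\oplus Y}\bigl(g(w)\,\partial_iK_X(s)\bigr)=0.
\end{equation}
\end{lemma}

\begin{proof}
Choose $b\in\N$ with $X_i+b\geq0$. Let $y$ be a vector of non-negative integers of the same dimension as $Y$, and put $g(w)=e^{wy}-1$. Let $Z_\theta$ be $y$ times an independent Poisson process of rate $\theta\geq0$. The vector $Y+Z_\theta(b)$ is admissible, because its support contains that of $Y$. Apply \eqref{Factors} after shifting $X_i$ by $b$, and then apply the product rule. This gives
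\[
F\bigl(X,\,Y+Z_\theta(X_i+b)\bigr)=F(X)+F\bigl(Y+Z_\theta(b)\bigr)=F\bigl(X\oplus(Y+Z_\theta(b))\bigr).
\]
The vectors on the left and right have CGFs
\[
K_X\bigl(s+\theta g(w)e_i\bigr)+K_Y(w)+\theta bg(w)\qquad\text{and}\qquad K_X(s)+K_Y(w)+\theta bg(w).
\]
Differentiating at $\theta=0$ and subtracting proves \eqref{FirstOrder} for this $g$. The general case follows by applying Lemma~\ref{L:Unique}(a) to the point functional $g\mapsto u_{X\oplus Y}((g-g(0))\,\partial_iK_X)$.
\end{proof}

\begin{prop}\label{P:Support}
If $X$ is bounded and admissible, then $u_X$ is the sum of a functional located at $\hat s$ and a multiple of $\delta_0$.
\end{prop}

\begin{proof}
Take $R\geq\max(L,r)+2$ independent copies of $X$. Let $u$ be the functional associated with their joint law, acting on functions of the blocks $s_1,\dotsc,s_R\in\R^d$. By Lemma~\ref{L:Unique}, $u$ is invariant under permutations of the blocks and has fewer than $R$ support points. A point whose blocks are not all equal has at least $R$ distinct images under these permutations. Hence every support point has the form $(q,\dotsc,q)$.

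Fix $p\neq\hat s$, and choose $i$ with $\partial_iK_X(p)\neq0$. Let $h$ be a smooth function with $h(0)=0$, supported in a small neighbourhood of $p$. Set
\[
H(s_1,\dotsc,s_R)=h(s_R)\prod_{j=1}^{r+1}\left(1-\frac{\partial_iK_X(s_j)}{\partial_iK_X(p)}\right).
\]
All derivatives of $H$ of order at most $r$ vanish at $(p,\dotsc,p)$. If the neighbourhood is small enough, $H$ vanishes identically near every other support point of $u$. Therefore $u(H)=0$.

Now expand the product. Apart from $h(s_R)$, each term is the product of some $\partial_iK_X(s_j)$ and a function of the other blocks that vanishes at the origin. By Lemma~\ref{L:FirstOrder} and permutation invariance, $u$ annihilates all these terms. Using \eqref{Marginal}, we obtain
\[
u_X(h)=u(h(s_R))=u(H)=0.
\]
If $p\neq0$, this shows that $u_X$ has no component at $p$. If $p=0$, it shows that any component there is a multiple of $\delta_0$.
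\end{proof}

\begin{prop}\label{P:Tilt}
There is a constant $\beta$ such that every bounded admissible $X$ satisfies
\begin{equation}\label{TiltRule}
F(X)=\beta K_X(\hat s)+F\bigl(X^{(\hat s)}\bigr).
\end{equation}
\end{prop}

\begin{proof}
Fix a bounded admissible scalar $Y$ with saddlepoint $\hat w\neq0$. Let $g$ be smooth, equal to $1$ near $\hat w$ and to $0$ near $0$. Define $\beta=u_Y(g)$.

Given $X$, put $u=u_{X\oplus Y}$. By Proposition~\ref{P:Support}, $u$ is the sum of a functional located at $(\hat s,\hat w)$ and a multiple of $\delta_0$. The coefficient of $\delta_0$ is $u(1-g)=u_Y(1-g)=-\beta$. By \eqref{Marginal} and \eqref{FirstOrder},
\begin{equation}\label{TiltInfinitesimal}
u_X(\partial_iK_X)=u(g\,\partial_iK_X)+u\bigl((1-g)\,\partial_iK_X\bigr)=-\beta\,\partial_iK_X(0).
\end{equation}
Consider the smooth family $X_\theta=X^{(\theta\hat s)}$, $0\leq\theta\leq1$. The functions $\partial_\theta K_{X_\theta}$ and $\hat sK_{X_\theta}'$ differ by a constant. Applying \eqref{TiltInfinitesimal} to $X_\theta$ therefore gives
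\[
\frac{d}{d\theta}F(X_\theta)=-\beta\hat sK_{X_\theta}'(0)=-\beta\frac{d}{d\theta}K_X(\theta\hat s).
\]
Integrating from $0$ to $1$ proves \eqref{TiltRule}.
\end{proof}

\begin{lemma}\label{L:Moments}
If $X$ and $Y$ are bounded, centred and admissible, and have the same moments up to order $r$, then $F(X)=F(Y)$.
\end{lemma}

\begin{proof}
Every mixture of the two laws is centred. By Proposition~\ref{P:Support}, its functional is located at $0$, and it has order at most $r$. Along the family of mixtures, the derivatives of the CGF at $0$ up to order $r$ are constant. Hence the derivative in \eqref{Variation} is zero.
\end{proof}

\subsection{Auxiliary variables and shears}\label{ss:Shears}

By Lemma~\ref{L:Moments}, we may now work with Taylor polynomials. Let $\mathcal P_d$ be the space of polynomials in $d$ variables with zero constant term, in which all terms of degree above $r$ are discarded. We call its elements \emph{jets}, and fix any norm on it. The jet of a law is the Taylor polynomial of its CGF at $0$. A jet is \emph{centred} if it has no linear term. If $\phi$ is the jet of a bounded centred admissible $X$, we write $F(\phi)=F(X)$.

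Call a law on $\R^d$ \emph{rich} if it has bounded support and no non-zero polynomial of degree at most $r$ vanishes on its support. The uniform law on $\{-r,\dotsc,r\}^d$ is an example. Independent products, marginals and invertible linear images of rich laws are rich. So is any bounded law whose support contains that of a rich law. Let $\mathcal U_d$ be the set of jets of centred rich laws on $\St^d$. Such laws are admissible, so $F$ is defined on $\mathcal U_d$.

\begin{lemma}\label{L:Reweight}
Let $\mu$ be a rich law supported in a closed ball $\mathcal B\subset\R^d$. There is $\eta>0$ with the following property. Let $\mu'$ be a law on $\mathcal B$ whose moments up to order $2r$ are within $\eta$ of those of $\mu$, and let $\chi$ be a jet within $\eta$ of the jet of $\mu$. Then there is a polynomial $P$ such that $(1+P)\mu'$ is a rich probability law with jet $\chi$. The coefficients of $P$ depend smoothly on $\chi$, and $P=0$ if $\chi$ is the jet of $\mu'$.
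\end{lemma}

\begin{proof}
The jet $\chi$ prescribes moments $m_\nu(\chi)$ for $|\nu|\leq r$, with $m_0=1$, and these depend polynomially on $\chi$. We seek $P$ of degree at most $r$ with
\[
\int y^\nu P(y)\,\mu'(dy)=m_\nu(\chi)-\int y^\nu\,\mu'(dy),\qquad|\nu|\leq r.
\]
The matrix of this linear system is the Gram matrix of the monomials under $\mu'$. It is close to their Gram matrix under $\mu$, which is positive definite because $\mu$ is rich. For small $\eta$, therefore, $\mu'$ is rich and the system has a unique solution, with $|P|\leq\frac12$ on $\mathcal B$. All the claims follow.
\end{proof}

The next lemma adjoins a parent variable whose moments up to order $r$ are those of a normal law. Its point is that the jet $q$ may be any small jet, and need not come from an offspring distribution.

\begin{lemma}\label{L:Adjoin}
Let $\psi_0\in\mathcal U_d$. There are $\epsilon>0$ and $\Lambda_0\geq1$ with the following property. Suppose that $\Lambda\geq\Lambda_0$, $y\in\Z^d$, $\psi$ is a centred jet with $\|\psi-\psi_0\|<\epsilon$, and $q\in\mathcal P_d$ satisfies $\|q\|<\epsilon$. Then the jet
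\[
\phi(t,w)=\tfrac12\bigl(\sqrt\Lambda\,(t+wy)+q(w)\bigr)^2+\psi(w)
\]
belongs to $\mathcal U_{d+1}$, both $\psi$ and $\frac12\Lambda t^2$ are jets of centred rich laws, and
\begin{equation}\label{AdjoinFormula}
F(\phi)=F\bigl(\tfrac12\Lambda t^2\bigr)+F(\psi).
\end{equation}
\end{lemma}

\begin{proof}
By invariance we may assume that $y=0$. We first construct the laws that we need, uniformly in $\Lambda$.

The Gauss--Hermite rule with $r+1$ nodes defines a real random variable $G_0$ with $r+1$ atoms and the same first $r$ moments as a standard normal. Let $V$ be an independent vector in $\St^d$ with a rich law and jet $\psi_0$. Then $(G_0,V)$ has a rich law with jet $\chi_0(\tau,w)=\frac12\tau^2+\psi_0(w)$. Apply Lemma~\ref{L:Reweight} to this law, taking $\mu'$ to be the law of $(\Lambda^{-1/2}\lfloor\sqrt\Lambda\,G_0\rfloor,V)$, and then multiply the first coordinate by $\sqrt\Lambda$. We obtain constants $B,\eta>0$ and $\Lambda_0\geq1$ such that:
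\begin{itemize}
\item[$(*)$] if $\Lambda\geq\Lambda_0$ and $\|\chi-\chi_0\|<\eta$, then $\chi(\sqrt\Lambda\,t,w)$ is the jet of a rich law on $\Z\times\St^d$ whose first coordinate is at most $B\sqrt\Lambda$ in absolute value.
\end{itemize}
Taking $\chi=\chi_0$ and passing to the first marginal gives an integer-valued $G$ with jet $\frac12\Lambda t^2$ and $|G|\leq B\sqrt\Lambda$. Let $G'$ be an independent copy of $G$.

Let $\mathcal L\subset\mathcal P_d$ be the convex cone generated by the jets of $e^{wz}-1$, $z\in\Z_+^d$. By Lemma~\ref{L:Unique}(a), it spans $\mathcal P_d$, so it has non-empty interior. Every element of $\mathcal L$ is the jet of a compound Poisson law on $\Z_+^d$. It is therefore also the jet of a finitely supported law on $\Z_+^d$, by Richter's theorem \cite{Richter1957} that finitely many expectations under a probability measure can be matched by a finitely supported probability measure on the same space.

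Choose a sufficiently small interior point $\ell$ of $\mathcal L$, and then a sufficiently small $\epsilon$. We can arrange that, for all $\psi,q$ as in the statement and all $\gamma\in[0,2B+1]$, we have $\ell+q\in\mathcal L$ and both
\begin{equation}\label{TwoJets}
\tfrac12(\tau+q)^2+\psi-\gamma\ell\qquad\text{and}\qquad\tfrac12\tau^2+\psi-\gamma(2\ell+q)
\end{equation}
lie within $\eta$ of $\chi_0$. These choices do not depend on $\Lambda$. With $\gamma=0$, property $(*)$ shows that $\phi\in\mathcal U_{d+1}$ and $\psi\in\mathcal U_d$. From now on put $b=\lceil2B\sqrt\Lambda\rceil$ and $\gamma=b/\sqrt\Lambda$. We shall realise the jet
\[
\Phi(t',t,w)=\tfrac12\bigl(\sqrt\Lambda\,t'+\ell(w)\bigr)^2+\phi(t,w)
\]
by two different recursively compounded processes.

Let $Z_1,Z_2$ be random walks with bounded steps in $\Z_+^d$, whose step CGFs $g_1,g_2$ have jets $(\ell+q)/\sqrt\Lambda$ and $\ell/\sqrt\Lambda$. By $(*)$ and \eqref{TwoJets}, there are bounded vectors $\xi\in\St^{d+1}$ and $\zeta\in\St^d$ with jets $\phi-\gamma\ell$ and $\psi-\gamma(2\ell+q)$. Take all these objects to be independent of each other and of $G,G'$.

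For the first realisation, use $G'+b\geq0$ as the parent and set
\[
Y=\xi+\bigl(0,Z_2(G'+b)\bigr).
\]
The CGF of $(G',Y)$ is $K_G(t'+g_2(w))+bg_2(w)+K_\xi(t,w)$, which has jet $\Phi$. The law of $\xi+(0,Z_2(b))$ has jet $\phi$. So \eqref{Factors} and shift invariance give
\begin{equation}\label{FirstWay}
F(\Phi)=F(G)+F(\phi).
\end{equation}

For the second, use the two parents $G+b\geq0$ and $G'-G+b\geq0$, and set
\[
Y'=\zeta+Z_1(G+b)+Z_2(G'-G+b).
\]
The CGF of $(G',G,Y')$ is
\[
K_G(t'+g_2)+K_G(t+g_1-g_2)+b(g_1+g_2)+K_\zeta,
\]
which again has jet $\Phi$. The law of $\zeta+Z_1(b)+Z_2(b)$ has jet $\psi$. Invariance and \eqref{Factors} give
\begin{equation}\label{SecondWay}
F(\Phi)=F(G,G'-G,Y')=F(G,G'-G)+F(\psi)=2F(G)+F(\psi).
\end{equation}
Every law at which $F$ is evaluated here is bounded and centred with non-singular covariance matrix, so Lemma~\ref{L:Moments} applies. Comparing \eqref{FirstWay} and \eqref{SecondWay} proves \eqref{AdjoinFormula}.
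\end{proof}

In \eqref{AdjoinFormula}, the value of $F(\phi)$ does not depend on $q$. Thus $F$ is unchanged when the variable $t$ is shifted by a small function of the others. We now extend this to an arbitrary variable of an arbitrary jet in $\mathcal U_d$, by adjoining variables until the given one can itself be read as a parent.

\begin{prop}\label{P:Shear}
Let $d\geq2$ and $\phi\in\mathcal U_d$, with variables $(t,w)\in\R\times\R^{d-1}$. For every $h\in\mathcal P_{d-1}$, the function
\[
\theta\mapsto F\bigl(\phi(t+\theta h(w),w)\bigr)
\]
is defined and constant near $\theta=0$.
\end{prop}

\begin{proof}
For any jet $\chi$ whose variables include $t$ and $w$, write $\chi^\theta$ for the result of substituting $t+\theta h(w)$ for $t$. By Lemma~\ref{L:Reweight}, $\phi^\theta\in\mathcal U_d$ for small $\theta$.

Given $q\in\mathcal P_d$, introduce a new variable $\sigma$ and define the \emph{extension}
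\begin{equation}\label{Extension}
\phi_+=\phi+\frac12\Bigl(\sqrt\Lambda\,(\sigma-t)+\frac{q}{\sqrt\Lambda}\Bigr)^2
=\phi+\frac\Lambda2(\sigma-t)^2+\sigma q-tq+\frac{q^2}{2\Lambda}.
\end{equation}
Fix $\Lambda$ large enough that Lemma~\ref{L:Adjoin} applies with $\psi_0=\phi$ and with $\sigma$ as the adjoined variable. Then $\phi_+\in\mathcal U_{d+1}$. Passing to $\phi_+^\theta$ replaces $\phi$ by $\phi^\theta$, and replaces $q/\sqrt\Lambda$ by $q^\theta/\sqrt\Lambda-\theta\sqrt\Lambda\,h$. The lemma therefore still applies for small $\theta$, and
\[
F(\phi_+^\theta)=F\bigl(\tfrac12\Lambda\sigma^2\bigr)+F(\phi^\theta).
\]
So it suffices to prove the proposition for $\phi_+$, with $\sigma$ included among the variables $w$. We may make this replacement any finite number of times.

Call a monomial \emph{bad} if it has degree at least $3$ and is divisible by $t^2$. Suppose that $\phi$ contains a bad monomial. Let $k$ be the least degree of one, and let $j$ be the largest power of $t$ in a bad monomial of degree $k$. Write the sum of the terms of degree $k$ containing exactly this power of $t$ as $tq$, and use this $q$ in \eqref{Extension}. The extension replaces $tq$ by $\sigma q$, in which $t$ occurs to the power $j-1$. Its other new terms have degree $2$ or $2k-2>k$. Thus, if any bad monomials remain, either $k$ has increased, or $k$ is unchanged and $j$ has decreased. Since $j\leq k\leq r$, finitely many extensions remove all bad monomials.

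We may therefore assume that
\[
\phi(t,w)=\tfrac12at^2+tA(w)+C(w),\qquad a>0,\quad A(0)=0.
\]
Make one more extension, with $q=0$, and complete the square in $t-\sigma$:
\begin{equation}\label{Reverse}
\phi_+=\phi(t,w)+\tfrac12\Lambda(\sigma-t)^2=\tfrac12\bigl(\sqrt{\Lambda+a}\,(t-\sigma)+q_\Lambda(\sigma,w)\bigr)^2+\psi_\Lambda(\sigma,w),
\end{equation}
where
\[
q_\Lambda(\sigma,w)=\frac{a\sigma+A(w)}{\sqrt{\Lambda+a}},\qquad\psi_\Lambda(\sigma,w)=\phi(\sigma,w)-\tfrac12q_\Lambda(\sigma,w)^2.
\]
As $\Lambda\to\infty$, we have $q_\Lambda\to0$ and $\psi_\Lambda\to\phi(\sigma,w)$. For a large fixed $\Lambda$, Lemma~\ref{L:Adjoin} thus applies to the right-hand side of \eqref{Reverse}, with $\psi_0=\phi(\sigma,w)$ and now with $t$ as the adjoined variable. Passing to $\phi_+^\theta$ adds $\theta\sqrt{\Lambda+a}\,h$ to $q_\Lambda$ and leaves $\psi_\Lambda$ unchanged. For small $\theta$, therefore,
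\[
F(\phi_+^\theta)=F\bigl(\tfrac12(\Lambda+a)t^2\bigr)+F(\psi_\Lambda),
\]
which does not depend on $\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{T:Main}}\label{ss:ProofMain}

It remains to identify the functions that are invariant under shears. We state this step in a form that serves for both theorems.

\begin{lemma}\label{L:Identify}
Consider an invariant scheme of finite type that obeys the product rule. Let $\mathcal C$ be a class of bounded centred admissible laws that contains laws of every dimension and is closed under independent products and finite mixtures. Suppose that for every $X\in\mathcal C$ of dimension at least $2$, the functional $u_X$ is located at $0$ and
\begin{equation}\label{ShearIdentity}
u_X\bigl((sa)^j\,vK_X'(s)\bigr)=0
\end{equation}
for all $j\geq1$ and all real row vectors $v$ and column vectors $a$ with $va=0$. Then there are constants $\alpha,\lambda_0,\lambda_1,\dotsc$, finitely many of them non-zero, such that
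\[
F(X)=\alpha d+\sum_k\lambda_kc_k(X,0)\qquad\text{for all }X\in\mathcal C.
\]
If all the $u_X$ have order at most $r$, where $r\geq2$, then $\lambda_k=0$ for $2k+2>r$.
\end{lemma}

\begin{proof}
Fix $X\in\mathcal C$ with $d\geq2$, and let $\rho\geq2$ bound the order of $u_X$. Let $\mathcal J$ be the space of polynomials whose terms have degrees $2,\dotsc,\rho$. Let $\mathcal T\subset\mathcal J$ be spanned by the Taylor polynomials of order $\rho$ of the functions in \eqref{ShearIdentity}. We claim that
\begin{equation}\label{Codim}
\dim(\mathcal J/\mathcal T)\leq\lfloor\rho/2\rfloor.
\end{equation}

The definition of $\mathcal T$ commutes with real linear changes of variable, so in proving \eqref{Codim} we may assume that $K_X''(0)$ is the identity. The lowest-order term of $(sa)^{k-1}vK_X'(s)$ is then $(sa)^{k-1}(sv^T)$. Let $\omega$ be a linear functional on forms of degree $k$ that annihilates all such terms with $va=0$. Put $P(a)=\omega((sa)^k)$. The derivative of $P$ at $a$ vanishes in all directions orthogonal to $a$. Since the unit sphere is connected, $P$ is a multiple of $|a|^k$, and $P=0$ if $k$ is odd. Powers of linear forms span the forms of degree $k$, so $P$ determines $\omega$. Thus the lowest-order terms span a subspace of codimension at most $1$ in each even degree and $0$ in each odd degree. Summing over $k=2,\dotsc,\rho$ proves \eqref{Codim}.

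When $va=0$, the map $s\mapsto s+\theta(sa)^jv$ fixes $0$ and has Jacobian determinant $1$. By Lemma~\ref{L:Laplace}, the functionals $u_X^{(k)}$ with $2k+2\leq\rho$ therefore annihilate $\mathcal T$. There are $\lfloor\rho/2\rfloor$ of them, and they are linearly independent on $\mathcal J$ by \eqref{Triangular}. Hence they span the annihilator of $\mathcal T$, and
\begin{equation}\label{LocalCoefficients}
u_X(h)=\sum_k\lambda_k(X)\,u_X^{(k)}(h)\qquad\text{whenever }h(0)=0\text{ and }h'(0)=0.
\end{equation}
The coefficients are unique by \eqref{Triangular}, and they vanish for $2k+2>\rho$.

Fix a two-dimensional $Y\in\mathcal C$ and put $\lambda_k=\lambda_k(Y)$. Let $X\in\mathcal C$ now have any dimension, and apply \eqref{LocalCoefficients} to $X\oplus Y$. The marginal identity \eqref{Marginal} holds for each $u^{(k)}$ as well as for $u$. Taking $h$ to depend only on the variables of $Y$ shows that $\lambda_k(X\oplus Y)=\lambda_k$. Taking $h$ to depend only on the variables of $X$ then shows that \eqref{LocalCoefficients} holds for $X$ with the constants $\lambda_k$.

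Along the mixtures of two laws in $\mathcal C$ of the same dimension, $\partial_\theta K_{X_\theta}$ and its gradient vanish at $0$. Thus $F-\sum_k\lambda_kc_k$ has derivative zero along these mixtures, and it takes a single value $\alpha_d$ in dimension $d$. The product rule gives $\alpha_{d+d'}=\alpha_d+\alpha_{d'}$, so $\alpha_d=\alpha_1d$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{T:Main}]
Let $\mathcal C$ be the class of centred rich laws on the spaces $\St^d$. Let $X\in\mathcal C$ have dimension at least $2$ and jet $\phi$. By Proposition~\ref{P:Support}, $u_X$ is located at $0$. By Lemma~\ref{L:Reweight}, the jets $\phi^\theta$ in Proposition~\ref{P:Shear} are realised, for small $\theta$, by a smooth family in $\mathcal C$ that passes through $X$. Differentiating at $\theta=0$ gives
\[
u_X(h\,\partial_1K_X)=0
\]
for every polynomial $h(s_2,\dotsc,s_d)$ with $h(0)=0$.

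An integer vector whose entries have greatest common divisor $1$ is the first row of an integer matrix with determinant $\pm1$. The class $\mathcal C$ is invariant under such matrices. By Lemma~\ref{L:Unique}(c) and scaling, \eqref{ShearIdentity} therefore holds whenever $v$ is rational and $va=0$. Such pairs are dense among the real pairs with $va=0$, and the left-hand side of \eqref{ShearIdentity} is a polynomial in $(v,a)$. Hence Lemma~\ref{L:Identify} applies.

With the constants from that lemma and from Proposition~\ref{P:Tilt}, define
\[
D(X)=F(X)-\alpha d-\beta K_X(\hat s)-\sum_k\lambda_kc_k(X,0).
\]
This function is continuous along smooth families. If $X$ is admissible and rich, then $X^{(\hat s)}\in\mathcal C$. Tilting does not change the $c_k$, so \eqref{TiltRule} gives $D(X)=0$. If $X$ is admissible and bounded, mix its law with a rich law on $\St^d$ and let the weight of the latter tend to $0$. Again $D(X)=0$.

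Finally, let $X$ be any admissible vector, with law $\mu$. Choose a smooth compactly supported $\kappa\colon\R^d\to[0,1]$ equal to $1$ near $0$, and let $X_\theta$ have law proportional to $\kappa(\theta y)\mu(dy)$. The origin is interior to the convex hull of finitely many points in the support of $\mu$, so $X_\theta$ is admissible for small $\theta\geq0$. The family is smooth by dominated convergence, since $M_X$ is finite everywhere. For $\theta>0$ the vector $X_\theta$ is bounded, so $D(X_\theta)=0$. Letting $\theta\to0$ gives $D(X)=0$. By shift invariance, this proves \eqref{MainFormula}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:Unique}]
(a) By \eqref{ckDef}, $c_k(n\phi)=n^{-k}c_k(\phi)$ for $k\geq1$. For the pair $(Y_n,n)$ we have $\hat s=-\log2$, critical value $n(\log2-1)$, and $K_{Y_n}''(\hat s)=n$. Stirling's formula and \eqref{MainFormula} give
\[
\log\frac{\tilde f_{Y_n}(n)}{\P(Y_n=n)}=(\beta-1)(\log2-1)\,n-\frac{\lambda_0-1}{2}\log(2\pi n)+\alpha+o(1).
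\]
This tends to $0$ only if $\beta=\lambda_0=1$ and $\alpha=0$. The statement about relative error follows from \eqref{Expansion} and $c_k(S_n,nx)=n^{-k}c_k(X,x)$.

(b) Choose an admissible $X$ with $\hat s\neq0$. By the hypothesis and Lemma~\ref{L:Unique}(b), the functional \eqref{uFormula} has no component at $\hat s$. By \eqref{Triangular}, all the $\lambda_k$ vanish, and then so does $\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{T:Substitution}}\label{ss:ProofSub}

Sufficiency was proved in Section~\ref{ss:Sufficiency}. For necessity, the substitution rule gives invariance under shears directly, so we need neither many independent copies nor auxiliary variables.

\begin{proof}[Proof of necessity in Theorem \ref{T:Substitution}]
Let $X$ be bounded and admissible, with $d\geq2$. Choose $b\in\N$ with $X_1+b\geq0$. Let $g(s)=e^{sy}-1$, where $y\in\Z_+^d$ has first coordinate $0$. Apply \eqref{Substitution} with the Poisson processes used in Lemma~\ref{L:FirstOrder}. It shows that $F$ takes the same value on the laws with CGFs
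\[
K_X\bigl(s+\theta g(s)e_1\bigr)+\theta bg(s)\qquad\text{and}\qquad K_X(s)+\theta bg(s).
\]
Differentiate at $\theta=0$, and use Lemma~\ref{L:Unique}(a) and (c) as before. We obtain
\begin{equation}\label{AllShears}
u_X(g\,vK_X')=0
\end{equation}
for every rational row vector $v\neq0$ and every smooth $g$ that is constant along lines parallel to $v$ and satisfies $g(0)=0$. In particular, \eqref{FirstOrder} and \eqref{ShearIdentity} hold.

We next recover the conclusion of Proposition~\ref{P:Support}. Suppose that $u_X$ has a component $u_p$ of order $k$ at a point $p\neq\hat s$, and that this component is not a multiple of $\delta_0$. Thus $p\neq0$ or $k\geq1$. The polynomial
\[
P(a)=u_p\bigl(((s-p)a)^k\bigr)
\]
is not identically zero. Let $S$ be the union of $\{0\}$ and the support of $u_X$, with $p$ removed. On the manifold of pairs of non-zero vectors $(v,a)$ with $va=0$, the projections to $v$ and to $a$ are open maps. Hence the conditions
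\[
P(a)\neq0,\qquad vK_X'(p)\neq0,\qquad(p+\R v)\cap S=\emptyset
\]
define a dense open set. Choose a pair in this set with $v$ rational.

Let $\kappa$ be a smooth function that is constant along lines parallel to $v$, equal to $1$ near $p$, and equal to $0$ near $S$. Then $g(s)=((s-p)a)^k\kappa(s)$ is allowed in \eqref{AllShears}. But
\[
u_X(g\,vK_X')=P(a)\,vK_X'(p)\neq0,
\]
a contradiction. This proves the conclusion of Proposition~\ref{P:Support} for $d\geq2$. For $d=1$, apply it to $X\oplus X$ and use \eqref{Marginal}.

The proof of Proposition~\ref{P:Tilt} used only this conclusion, \eqref{Marginal} and \eqref{FirstOrder}, so \eqref{TiltRule} holds. Lemma~\ref{L:Identify} applies to the class of all bounded centred admissible laws. Together they give \eqref{MainFormula} for bounded $X$. The truncation argument at the end of the proof of Theorem~\ref{T:Main} extends it to all admissible pairs.
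\end{proof}

\end{document}
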